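# Which polytopes emerge from self-attention dynamics?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the value matrix is the identity and the query-key matrix is positive definite, self-attention shrinks the convex hull of the rescaled tokens to a polytope. We determine which polytopes arise in this way: exactly those in which no vertex gives another vertex a higher attention score than it gives itself. When these inequalities are strict, the polytope is reached stably, and the initial tokens can be reconstructed from their asymptotics. The combinatorial answer depends on the dimension. Up to dimension three every type of polytope occurs, and every simplicial type occurs with positive probability. From dimension four on, some types never occur, whatever the number of tokens and the positive definite query-key matrix. An explicit simplicial example is obtained by placing a pyramid on each facet of a large cyclic 4-polytope. In contrast, a single non-symmetric head of rank two produces every polytope, using two additional coordinates.

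# Part 1. Introduction and main results

## 1. Introduction

A Transformer [VSP+17] builds its representation of a sequence by moving the tokens through many layers of self-attention. Much of the mathematical theory of this process explains why the tokens gather into clusters. Once they have done so, the macroscopic content of the representation is the arrangement of the clusters. In this paper we ask which arrangements a fixed attention head can produce.

We use the continuous-time model of [SABP22, GLPR23] with value matrix $V=I_d$. The tokens $x_1,\dots,x_n\in\mathbb R^d$ solve

$$
\dot x_i=\sum_{j=1}^nP_{ij}x_j,\qquad P_{ij}=\frac{e^{\langle Qx_i,Kx_j\rangle}}{\sum_{k=1}^ne^{\langle Qx_i,Kx_k\rangle}},\tag{1.1}
$$

and the rescaled tokens $z_i(t)=e^{-t}x_i(t)$ solve

$$
\dot z_i=\sum_{j=1}^nP_{ij}(z_j-z_i).\tag{1.2}
$$

The convex hull $\mathcal K(t)$ of the $z_i(t)$ decreases to a polytope

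$$
\mathcal K=\bigcap_{t\ge0}\mathcal K(t),
$$

which we call the *limit polytope* of the initial sequence. Geshkovski, Letrouit, Polyanskiy and Rigollet [GLPR23, Theorem 3.1] showed that if $Q^\top K\succ0$, each $z_i(t)$ converges to a point of $\partial\mathcal K\cup\{0\}$. They interpret the vertices of $\mathcal K$ as the leaders of the sequence.

Our subject is the inverse problem. Given a polytope, is it the limit polytope of some sequence? If not, is there at least a limit polytope with the same face lattice?

### 1.1. Organization of the paper and summary of contributions

*(i)* In **Section 2** we characterize limit polytopes by one inequality for each ordered pair of vertices. The proof is in **Section 7**.

*(ii)* In **Section 3** we show that when these inequalities are strict, the vertices and the limiting offsets inside the clusters are coordinates on an open set of initial sequences. The proof is in **Section 8**.

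*(iii)* **Section 4** contains the main result: all combinatorial types of $d$-polytopes occur if and only if $d\le3$. The positive half is deduced from the circle packing theorem in **Section 8**. The obstruction is proved from first principles in **Section 9**.

*(iv)* In **Section 5** we show that the obstruction disappears for a suitable non-symmetric query-key matrix. The proof is in **Section 10**.

| Key and query | Dimension | Limit polytopes | Reference |
|---|---|---|---|
| $Q^\top K\succ0$ | any | exactly the admissible ones | Theorem 2.2 |
| $Q^\top K\succ0$ | $d\le3$ | all combinatorial types | Theorem 4.1 |
| $Q^\top K\succ0$ | $d\ge4$ | some types never occur | Theorem 4.2 |
| rotation of a plane, rank $2$ | $d\ge3$ | every polytope in $\mathbb R^{d-2}$ | Theorem 5.1 |

**Table 1.** The results of this paper, all for $V=I_d$.

### 1.2. Notation

We write $[n]=\{1,\dots,n\}$, and an *interval* of $[n]$ is a set of consecutive integers. Norms and inner products are Euclidean. The condition $Q^\top K\succ0$ includes symmetry. A $d$-polytope is a convex polytope of dimension $d$. It is *simplicial* if its facets are simplices, and *simple* if each vertex has $d$ neighbors. Two polytopes have the same *combinatorial type* if their face lattices are isomorphic.

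### 1.3. Related work

**1.3.1. Clustering in self-attention.** The necessity of our inequalities is part of [GLPR23, Theorem 8.1], where its proof is sketched. We give a complete proof and establish the converse. For hardmax attention, Alcalde, Fantuzzi and Zuazua [AFZ24] describe the limit in terms of tokens that attend to themselves. Alcalde, Geshkovski and Ruiz-Balet [AGR25, Section 4] assume the strict inequalities on the initial hull, prove convergence of the hardmax dynamics to its vertices, and discuss metric conditions under which the assumption holds. Other variants are treated in [GLPR25, CACP25]. We know of no earlier determination of the set of limit polytopes, or study of their combinatorial types.

**1.3.2. Prescribing the output.** With layer-dependent weights and feed-forward blocks, Transformers can be steered toward prescribed outputs [GRR24]. Here the weights are fixed and only the input varies. Labelling trajectories by their behavior at infinity is the viewpoint of classical scattering theory, as in Moser's study of the Toda lattice [Mos75]. The proof of Theorem 3.1 follows the usual construction of a wave operator.

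**1.3.3. Realizations of polytopes.** Asking whether every combinatorial type has a realization with a given metric property is a classical problem. Steinitz [Ste28] used pyramids over facets to construct polytopes that cannot be inscribed in a sphere. Chen and Padrol [CP17] proved that large cyclic polytopes of dimension at least four cannot have all their $j$-faces tangent to a sphere, for any $j\ge1$. Our condition is much weaker than being inscribed, since it holds on an open set of vertex positions. That every 3-polytope has a realization satisfying it was observed by Papadimitriou and Ratajczak [PR05] in work on geometric routing.

The closest negative result is due to Dobbins [Dob17]. Using constructions from the universality theory of 4-polytopes, he found a type every realization of which has a face on which it cannot rest. His example is not simplicial, and he notes that the face need not be a facet. Corollary 4.3 below gives an explicit simple polytope for which it is always a facet.

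## 2. A characterization of limit polytopes

**Definition 2.1.** A polytope is *admissible* if

$$
\langle Qv,Kw\rangle\le\langle Qv,Kv\rangle\tag{2.1}
$$

for all distinct vertices $v,w$. It is *strictly admissible* if all these inequalities are strict.

For $Q^\top K=I_d$, admissibility says that each vertex lies in its own normal cone. A polytope inscribed in a sphere centered at the origin is strictly admissible.

**Theorem 2.2 (Limit polytopes).** *Suppose $Q^\top K\succ0$. Let $\mathcal P\subset\mathbb R^d$ be a polytope with $m$ vertices, and let $n\ge m$. Then $\mathcal P$ is the limit polytope of some initial sequence of $n$ tokens if and only if it is admissible.*

The delicate case is equality in (2.1). For $d=1$ and $Q=K=1$, the segment $[0,1]$ is admissible, yet two tokens placed at its endpoints merge in the limit. We control such ties by solving the dynamics backward and estimating the tokens in decreasing order of norm.

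## 3. Recovering the tokens from their clusters

Fix $m\le n$ and a map $\sigma:[n]\to[m]$ that is the identity on $[m]$. We think of $\sigma(i)$ as the leader of token $i$. Let $\mathscr D_\sigma$ be the open set of $\mathbf w=(w_1,\dots,w_n)\in(\mathbb R^d)^n$ such that

$$
\langle Qw_\ell,K(w_k-w_\ell)\rangle<0\quad(k\ne\ell\text{ in }[m]),\qquad\langle Qw_{\sigma(i)},Kw_i\rangle<0\quad(i>m).
$$

The first condition says that $w_1,\dots,w_m$ are the vertices of a strictly admissible polytope. The second places each follower behind its leader.

**Theorem 3.1 (Asymptotic coordinates).** *Suppose $Q^\top K\succ0$. For every $\mathbf w\in\mathscr D_\sigma$, exactly one solution of (1.1) satisfies*

$$
z_\ell(t)\to w_\ell\quad(\ell\le m),\qquad x_i(t)-x_{\sigma(i)}(t)\to w_i\quad(i>m)\tag{3.1}
$$

*as $t\to+\infty$. For this solution, (3.1) and $P_{i\sigma(i)}(t)\to1$ hold at a doubly exponential rate. The map sending $\mathbf w$ to the initial sequence is a $C^1$ diffeomorphism from $\mathscr D_\sigma$ onto an open subset of $(\mathbb R^d)^n$.*

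In particular, a strictly admissible polytope with $m$ vertices is the limit of exactly one sequence of $m$ tokens, up to order. For almost every sequence covered by the theorem, the leaders are in general position, so the limit polytope is simplicial. This is why simplicial types receive special attention below.

## 4. A threshold in dimension four

**Theorem 4.1 (Every type occurs for $d\le3$).** *Suppose $Q^\top K\succ0$ and $d\le3$. Let $\mathcal P$ be a $d$-polytope with at most $n$ vertices. Then some initial sequence in $(\mathbb R^d)^n$ has a limit polytope of the same combinatorial type as $\mathcal P$. If $\mathcal P$ is simplicial, every neighborhood of the origin in $(\mathbb R^d)^n$ contains a nonempty open set of such sequences.*

Thus, for independent tokens that are standard Gaussian or uniform in a centered cube of $\mathbb R^3$, every simplicial type with at most $n$ vertices appears with positive probability.

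We now describe polytopes that never appear. For $N>k$, the *cyclic polytope* $\mathsf C(N,k)$ is the convex hull of the points $(i,i^2,\dots,i^k)$, $i\in[N]$. It is simplicial. Its *Kleetope* $\mathsf{Kl}(N,k)$ is obtained by gluing a sufficiently flat pyramid onto each facet, and is again a simplicial $k$-polytope.

**Theorem 4.2 (Forbidden polytopes).** *For every even $k\ge4$ there is $N_0(k)$ with the following property. Let $N\ge N_0(k)$. For any $d$ and $n$, any $Q^\top K\succ0$, and any initial sequence, neither the limit polytope nor any of its faces has the combinatorial type of $\mathsf{Kl}(N,k)$.*

*Consequently, every combinatorial type of $d$-polytope occurs as a limit polytope if and only if $d\le3$.*

The number of faces is not what causes the obstruction. Cyclic polytopes have the most faces possible for their number of vertices, and they do occur, because they can be inscribed in a sphere (see [CP17]).

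The proof compares two descriptions of the scores that the apex $v$ of a pyramid gives to the other vertices. The vertices of the cyclic polytope form a polygonal curve, on which we select two arcs at very different scales. Admissibility forces the score deficits of $v$, suitably normalized, to be nearly constant along at least one of these arcs. On the other hand, some facet contains a very short edge from each arc. Convexity prevents the apex over this facet from having nearly constant deficits along either arc.

Polarity turns the theorem into a statement of mechanics. A polytope with a given interior center of mass *can rest* on a facet if the orthogonal projection of the center onto the hyperplane of the facet lies in the facet.

**Corollary 4.3.** *Let $k\ge4$ be even and $N\ge N_0(k)$. For every realization of the simple polytope dual to $\mathsf{Kl}(N,k)$ and every interior center of mass, there is a facet on which the polytope cannot rest.*

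## 5. A non-symmetric head produces every polytope

Let $d\ge3$ and identify $\mathbb R^d$ with $\mathbb R^{d-2}\times\mathbb C$. Define real linear maps $Q,K:\mathbb R^d\to\mathbb C\simeq\mathbb R^2$ by

$$
Q(\xi,y)=e^{2\pi\mathrm i/5}y,\qquad K(\xi,y)=y.\tag{5.1}
$$

**Theorem 5.1 (A universal head of rank two).** *Let $Q,K$ be given by (5.1). For every polytope $\mathcal P\subset\mathbb R^{d-2}$ with $m$ vertices, some initial sequence of $5m$ tokens has limit polytope $\mathcal P\times\{0\}$.*

In particular, $\mathsf{Kl}(N,4)$ does occur in $\mathbb R^6$ for this head, so the assumption on $Q^\top K$ cannot be removed from Theorem 4.2. The clusters in the construction have no leader: each consists of five tokens that attend to one another cyclically. The initial sequences are special, and we make no claim about their stability.

# Part 2. Proofs

## 6. Monotone quantities

The right-hand side of (1.1) is smooth and bounded by $\max_j\|x_j\|$. Solutions are therefore unique, exist for all $t\in\mathbb R$, and define a smooth flow.

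The hull $\mathcal K(t)$ is non-increasing for any $Q,K$, by the argument of [GLPR23, Proposition 8.2]. Indeed, if $f$ is linear and $i$ maximizes $f(z_i)$, then $f(\dot z_i)\le0$ by (1.2), so $\max_if(z_i)$ is non-increasing. In particular $z_i$ and $\dot z_i$ are bounded on $[0,+\infty)$.

If $Q^\top K\succ0$, replacing each $x_i$ by $(Q^\top K)^{1/2}x_i$ reduces the dynamics and all our conditions to the case $Q=K=I_d$. This change preserves combinatorial types. **We assume $Q=K=I_d$ from here to the end of Section 9.**

**Lemma 6.1.** *Set $\phi_i=\max_j\langle z_i,z_j-z_i\rangle\ge0$. Then*

$$
\frac{\mathrm d}{\mathrm dt}\Big(\|z_i\|^2-e^{-2t}\log n\Big)\ge2\phi_i.
$$

*Proof.* Let $s_j=e^{2t}\langle z_i,z_j-z_i\rangle$, so that $P_{ij}=e^{s_j}/\sum_ke^{s_k}$. The entropy of a probability vector on $[n]$ is at most $\log n$, hence

$$
\sum_jP_{ij}s_j=\log\sum_ke^{s_k}+\sum_jP_{ij}\log P_{ij}\ge e^{2t}\phi_i-\log n.
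$$

The lemma follows since $\frac{\mathrm d}{\mathrm dt}\|z_i\|^2=2e^{-2t}\sum_jP_{ij}s_j$. ∎

## 7. Proof of Theorem 2.2

**Step 1. Limit polytopes are admissible.** By Lemma 6.1 and the boundedness of $z_i$, the function $\phi_i$ is integrable on $[0,+\infty)$. It is also non-negative and Lipschitz, so it tends to $0$.

Choose $t_k\to+\infty$ such that each $z_i(t_k)$ has a limit $w_i$. Then $\mathcal K=\operatorname{conv}\{w_i\}$, and $\langle w_i,w_j-w_i\rangle\le0$ for all $i,j$. The vertices of $\mathcal K$ are among the $w_i$, so $\mathcal K$ is admissible.

**Step 2. A uniform backward estimate.** Let $\mathcal P$ be admissible, with vertices $v_1,\dots,v_m$. If $m=1$, we take all tokens equal to $v_1$. Assume $m\ge2$. We use the following claim, which is proved at the end of the section.

**Claim 1.** *There are $\delta,C>0$, depending only on $\mathcal P$, with the following property. Let $\varepsilon\ge0$ and let $z_1,\dots,z_m$ satisfy*

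$$
\mathcal P\subset\operatorname{conv}\{z_1,\dots,z_m\},\qquad\|z_i-v_i\|\le\delta,\qquad\|z_i\|^2\le\|v_i\|^2+\varepsilon^2\quad(i\in[m]).
$$

*Then $\|z_i-v_i\|\le C\varepsilon$ for all $i\in[m]$.*

Put $v_i=v_1$ for $m<i\le n$. Choose $t_0$ with $Ce^{-t_0}\sqrt{\log n}<\delta$. For $T>t_0$, let $(z_i^T)$ be the solution of (1.2) with $z_i^T(T)=v_i$. By uniqueness, $z_i^T\equiv z_1^T$ for $i>m$. For $t\le T$, the monotonicity of the hull and Lemma 6.1 give

$$
\mathcal P\subset\operatorname{conv}\{z_1^T(t),\dots,z_m^T(t)\},\qquad\|z_i^T(t)\|^2\le\|v_i\|^2+e^{-2t}\log n.
$$

Let $E(t)=\max_i\|z_i^T(t)-v_i\|$. By Claim 1, if $t\in[t_0,T]$ and $E(t)\le\delta$, then

$$
E(t)\le Ce^{-t}\sqrt{\log n}<\delta.\tag{7.1}
$$

Since $E$ is continuous and $E(T)=0$, the bound (7.1) holds on all of $[t_0,T]$.

**Step 3. Conclusion.** Choose a sequence $T\to+\infty$ along which $(z_i^T(t_0))_{i\in[n]}$ converges. Let $(z_i)$ be the solution of (1.2) taking the limiting value at time $t_0$. By continuous dependence,

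$$
\|z_i(t)-v_i\|\le Ce^{-t}\sqrt{\log n}\qquad\text{for all }t\ge t_0.
$$

The sequence $(z_i(0))_{i\in[n]}$ therefore has limit polytope $\mathcal P$. ∎

*Proof of Claim 1.* Order the vertices so that $R:=\|v_1\|\ge\dots\ge\|v_m\|$, and put $g_{ij}=\langle v_i,v_i-v_j\rangle\ge0$. If $j\ne i$ and $g_{ij}=0$, then $\|v_j\|^2=\|v_i\|^2+\|v_j-v_i\|^2>\|v_i\|^2$. Hence $g_{ij}>0$ whenever $j>i$.

As the $v_i$ are vertices, there are unit vectors $\nu_i$ and $c>0$ with $\langle\nu_i,v_i-v_j\rangle\ge2c$ for all $j\ne i$. Choose $\delta\in(0,c]$ such that $R\delta\le g_{ij}$ for all $j>i$.

Set $\eta_j=z_j-v_j$. Fix $i$, and write $v_i=\sum_j\lambda_jz_j$ as a convex combination. Then

$$
\lambda_i\eta_i=\sum_{j\ne i}\lambda_j(v_i-z_j).\tag{7.2}
$$

Pairing with $\nu_i$ gives $\lambda_i\|\eta_i\|\ge c\sum_{j\ne i}\lambda_j$. In particular $\lambda_i>0$.

Let $E_i=\max_{j<i}\|\eta_j\|$, with $E_1=0$. The quantity $\langle v_i,v_i-z_j\rangle=g_{ij}-\langle v_i,\eta_j\rangle$ is non-negative for $j>i$, and at least $-RE_i$ for $j<i$. Pairing (7.2) with $v_i$ thus yields

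$$
\langle v_i,\eta_i\rangle\ge-\frac RcE_i\|\eta_i\|.
$$

The hypothesis on $\|z_i\|$ now gives

$$
\|\eta_i\|^2\le\varepsilon^2-2\langle v_i,\eta_i\rangle\le\varepsilon^2+\frac{2R}cE_i\|\eta_i\|.
$$

Hence $\|\eta_i\|\le\varepsilon+(2R/c)E_i$, and the claim follows by induction on $i$. ∎

**Remark 7.1 (Discrete time).** Consider the rescaled Euler scheme with step $\Delta t$ from [GLPR23, Remark 3.4]. Each layer adds $\gamma\sum_jP_{ij}(z_j-z_i)$ to $z_i$, where $\gamma=\Delta t/(1+\Delta t)$, so the hull decreases. By the entropy bound in Lemma 6.1, layer $k$ changes $\|z_i\|^2$ by at least $2\gamma\big(\phi_i-(1+\Delta t)^{-2k}\log n\big)$. Thus $\phi_i\to0$, and limit polytopes are again admissible. Theorem 4.2 uses nothing else about the dynamics, so it also holds in discrete time.

## 8. Proofs of Theorems 3.1 and 4.1

### 8.1. Asymptotic coordinates

*Proof of Theorem 3.1.* Introduce the unknowns $\zeta_\ell=z_\ell$ for $\ell\le m$ and $\zeta_i=x_i-x_{\sigma(i)}$ for $i>m$. At each time this is an invertible linear change of variables, and (3.1) reads $\zeta(t)\to\mathbf w$. With

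$$
r_i=\sum_{j\ne\sigma(i)}P_{ij}(x_j-x_{\sigma(i)}),
$$

the dynamics become $\dot\zeta_\ell=e^{-t}r_\ell$ and $\dot\zeta_i=r_i-r_{\sigma(i)}$. We write this system as $\dot\zeta=G(t,\zeta)$.

**Step 1. The vector field is integrable in time.** Choose $\delta>0$ such that the closed ball $U$ of center $\mathbf w$ and radius $2\delta$ lies in $\mathscr D_\sigma$. Let $\ell=\sigma(i)$ and $j\ne\ell$. Uniformly for $\zeta\in U$,

$$
\langle x_i,x_j-x_\ell\rangle=\begin{cases}e^{2t}\langle\zeta_\ell,\zeta_{\sigma(j)}-\zeta_\ell\rangle+O(e^t)&\text{if }\sigma(j)\ne\ell,\\ e^t\langle\zeta_\ell,\zeta_j\rangle+O(1)&\text{if }\sigma(j)=\ell.\end{cases}
$$

Hence $P_{ij}\le e^{-ce^t}$ for some $c>0$ and all large $t$. Moreover $D_\zeta\log P_{ij}=O(e^{2t})$, while $x_j-x_\ell$ and its derivative in $\zeta$ are $O(e^t)$. For large $t$ we obtain

$$
\sup_U\big(\|G(t,\cdot)\|+\|D_\zeta G(t,\cdot)\|\big)\le\kappa(t):=Ce^{3t-ce^t}.\tag{8.1}
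$$

**Step 2. Existence and uniqueness.** Take any $T$ so large that (8.1) holds on $[T,+\infty)$ and $\int_T^\infty\kappa\le\frac14\min(\delta,1)$. A solution with $\zeta(T)\in B(\mathbf w,\delta)$ stays in $U$ and converges to a limit, which we denote by $\Psi_T(\zeta(T))$.

By (8.1) and Grönwall's inequality, the flow maps from time $T$ and their derivatives converge uniformly. Thus $\Psi_T$ is $C^1$, with

$$
\|\Psi_T(\zeta)-\zeta\|\le\frac\delta4,\qquad\|D\Psi_T-\mathrm{Id}\|\le e^{1/4}-1<\frac12.
$$

It is therefore a diffeomorphism from $B(\mathbf w,\delta)$ onto an open set. This set contains every $\mathbf w'\in B(\mathbf w,\delta/2)$, because $\zeta\mapsto\mathbf w'+\zeta-\Psi_T(\zeta)$ is a contraction of the closed ball of center $\mathbf w$ and radius $3\delta/4$. This proves existence, and the rates follow from Step 1.

Two solutions converging to $\mathbf w$ both lie in $B(\mathbf w,\delta)$ at some large time $T$. They coincide because $\Psi_T$ is injective.

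**Step 3. Conclusion.** Near $\mathbf w$, the map in the statement is $\Psi_T^{-1}$ followed by the flow from time $T$ back to time $0$. So it is a local diffeomorphism. It is injective because an initial sequence determines the limits (3.1). ∎

### 8.2. Dimension at most three

*Proof of Theorem 4.1.* We first find a strictly admissible polytope of the type of $\mathcal P$. For $d\le2$, take $[-1,1]$ or a centered regular polygon.

For $d=3$ we argue as in [PR05]. By the Koebe–Andreev–Thurston theorem [Zie95, Theorem 4.13], every type of 3-polytope has a realization in which each edge is tangent to the unit sphere at a point of its relative interior. Let $p=v+s(w-v)$, with $s\in(0,1)$, be the point of tangency of an edge $[v,w]$. Since $p\perp w-v$,

$$
\langle v,w-v\rangle=-s\|w-v\|^2<0.
$$

For any vertex $u\ne v$, the vector $u-v$ is a nonzero non-negative combination of the edge vectors at $v$. Hence $\langle v,u-v\rangle<0$.

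Let $w_1,\dots,w_m$ be the vertices of this realization. They are nonzero. Setting $\sigma(i)=1$ and $w_i=-w_1$ for $i>m$ gives a point $\mathbf w\in\mathscr D_\sigma$, and Theorem 3.1 proves the first assertion.

If $\mathcal P$ is simplicial, its type is unchanged by small perturbations of the vertices. Theorem 3.1 then provides a nonempty open set $\Omega$ of initial sequences whose limits have this type.

Let $\Omega_s$ be the image of $\Omega$ under the flow of (1.1) at time $-s$. It is open. Shifting time in this way multiplies limit polytopes by $e^{-s}$, and so preserves their type. Finally, the time reversal of (1.1) is the self-attention dynamics with $V=-I_d$ and $Q^\top K=I_d$, all of whose solutions tend to $0$ [GLPR23, Theorem 8.5]. Thus $\Omega_s$ meets any given open neighborhood of the origin when $s$ is large. ∎

## 9. Proof of Theorem 4.2

The theorem rests on the following geometric statement.

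**Proposition 9.1.** *If $d\ge4$ is even and $N$ is large enough in terms of $d$, no admissible polytope in $\mathbb R^d$ has the combinatorial type of $\mathsf{Kl}(N,d)$.*

Throughout Sections 9.1–9.3, $d\ge4$ is even and $\mathcal P\subset\mathbb R^d$ is an arbitrary polytope of this type. Let $\mathscr F$ be the set of facets of $\mathsf C(N,d)$, viewed as $d$-element subsets of $[N]$. We use the following part of Gale's evenness condition:

$$
\text{a set covered by }d/2\text{ pairs }\{i_r,i_r+1\}\text{ is contained in some }F\in\mathscr F.\tag{9.1}
$$

It holds because the polynomial $\prod_r(s-i_r)(s-i_r-1)$ is non-negative on the integers, and so defines a supporting hyperplane of $\mathsf C(N,d)$.

We denote by $a_1,\dots,a_N$ the vertices of $\mathcal P$ corresponding to those of the cyclic polytope, and by $v_F$ the apex over $F\in\mathscr F$. The neighbors of $v_F$ are the $d$ points $a_r$, $r\in F$. Hence the vectors $a_r-v_F$ form a basis, and the identity

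$$
x=v_F+\sum_{r\in F}\pi_r^F(x)(a_r-v_F)\tag{9.2}
$$

defines affine functions $\pi_r^F$ that are non-negative on $\mathcal P$. They satisfy

$$
\sum_{r\in F}\pi_r^F(a_i)>1\qquad\text{for }i\notin F,\tag{9.3}
$$

since otherwise (9.2) would express the vertex $a_i$ as a convex combination of other vertices.

### 9.1. The curve $a_1,\dots,a_N$

The first lemma is a form of the known rigidity of even-dimensional cyclic polytopes [Stu87, CD00]. We include a proof.

**Lemma 9.2.** *Any $d+1$ of the points $a_i$ are affinely independent. For every affine function $f$, the set $[N]$ splits into at most $d+1$ intervals, on each of which either $f(a_i)>0$ throughout or $f(a_i)\le0$ throughout.*

*Proof.* Put $\hat a_i=(1,a_i)\in\mathbb R^{d+1}$, and let $\sum_ic_i\hat a_i=0$ be a nontrivial relation. We claim that $\{i:c_i>0\}$ lies in no $F\in\mathscr F$. Otherwise, apply to the relation the affine function $\sum_r\pi_r^F-1$. It vanishes at $a_i$ for $i\in F$ and is positive at the other $a_i$, by (9.3). This forces $\{i:c_i<0\}\subset F$ as well, contradicting the affine independence of $(a_r)_{r\in F}$. The same argument applies to $\{i:c_i<0\}$.

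By (9.1), each of these two sets has at least $d/2+1$ elements. This proves the first assertion. In a relation among $d+2$ points, each set has exactly $d/2+1$ elements, so by (9.1) neither contains two consecutive integers.

Let $S\subset[N]$ have $d$ elements, with $i,i+1\in[N]\setminus S$. The relation on $S\cup\{i,i+1\}$ has $c_ic_{i+1}<0$. Therefore $\det(\hat a_S,\hat a_i)$ and $\det(\hat a_S,\hat a_{i+1})$ have the same sign. Any increasing $(d+1)$-tuple can be brought to $(1,\dots,d+1)$ by repeatedly lowering one entry by $1$. Hence all determinants $\det(\hat a_{i_0},\dots,\hat a_{i_d})$ with $i_0<\dots<i_d$ have the same sign.

By Cramer's rule, any indices $i_0<\dots<i_{d+1}$ then carry a relation $\sum_r(-1)^rb_r\hat a_{i_r}=0$ with all $b_r>0$. So the values $f(a_{i_r})$ cannot be alternately positive and non-positive. ∎

Set $L=8d(d+1)+1$. The next lemma finds an edge that is short for all affine functions at once.

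**Lemma 9.3 (A short edge).** *Let $I\subset[N]$ be an interval with $L$ elements, and let $g$ be an affine function that is positive on $A=\{a_s:s\in I\}$. There are $i,i+1\in I$ such that every affine function $p$ with $|p|\le g$ on $A$ satisfies*

$$
\left|\frac{p(a_i)}{g(a_i)}-\frac{p(a_{i+1})}{g(a_{i+1})}\right|\le\frac14.\tag{9.4}
$$

*Proof.* The vectors $b_s=\hat a_s/g(a_s)$, $s\in I$, span $\mathbb R^{d+1}$. As in Auerbach's lemma, choose $b_{s_0},\dots,b_{s_d}$ among them with determinant of maximal modulus. By Cramer's rule,

$$
b_s=\sum_{r=0}^df_r(s)b_{s_r},\qquad|f_r(s)|\le1.
$$

Each $f_r(s)$ equals $p_r(a_s)/g(a_s)$ for some affine $p_r$. Lemma 9.2, applied to $p_r-cg$, shows that for each $c$ there are at most $d$ pairs $s,s+1\in I$ for which exactly one of $f_r(s),f_r(s+1)$ exceeds $c$. Integrating over $c\in[-1,1]$ gives

$$
\sum_{s,s+1\in I}|f_r(s+1)-f_r(s)|\le2d.
$$

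Summing over $r$, we find $i$ such that

$$
\sum_{r=0}^d|f_r(i+1)-f_r(i)|\le\frac{2d(d+1)}{L-1}=\frac14.
$$

This implies (9.4), because $p(a_s)/g(a_s)=\sum_rf_r(s)\,p(a_{s_r})/g(a_{s_r})$. ∎

### 9.2. Two arcs at different scales

We call a convex cone $\Gamma$ *narrow* if $\langle x,y\rangle\ge\frac12\|x\|\|y\|$ for all $x,y\in\Gamma$.

**Lemma 9.4.** *If $N$ is large enough in terms of $d$, there are distinct points $o,u_-,u_+$ among the $a_i$, intervals $I,J\subset[N]$ with $L$ elements each, and a narrow cone $\Gamma$, such that the following holds with $\rho(x)=\|x-o\|$.*

1. *The points $u_\pm$ and $a_s$, $s\in I\cup J$, lie in $o+\Gamma$ and differ from $o$.*
2. *For all $j\in J$ and $i\in I$,*

$$
100\rho(a_j)\le\rho(u_-),\qquad100\rho(u_-)\le\rho(u_+),\qquad100\rho(u_+)\le\rho(a_i).
$$

*Proof.* The set of pairs of unit vectors with inner product at most $\frac12$ is compact. Each such pair is given strictly opposite signs by some linear form, so finitely many forms $f_1,\dots,f_M$ suffice for all pairs. Every cone $\{x:\epsilon_rf_r(x)\ge0\text{ for all }r\}$ with $\epsilon\in\{\pm1\}^M$ is then narrow.

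Put $L'=(d+1)L$ and $R=(Md+2)(2L'+2)$. Choose $D=D(d)$ such that every finite $X\subset\mathbb R^d$ is a union of $D$ sets of diameter at most $\operatorname{diam}(X)/400$. Suppose $N\ge2D^{R-1}$. By the pigeonhole principle there are sets

$$
X_1\subset\dots\subset X_R=\{a_1,\dots,a_N\},\qquad\#X_1\ge2,\qquad400\operatorname{diam}X_r\le\operatorname{diam}X_{r+1}.
$$

Pick $o\in X_1$, and let $y_r$ be a point of $X_r$ farthest from $o$. Since $\frac12\operatorname{diam}X_r\le\rho(y_r)\le\operatorname{diam}X_r$, we have

$$
0<200\rho(y_r)\le\rho(y_{r+1}).\tag{9.5}
$$

Apply Lemma 9.2 to each function $f_r(\cdot-o)$, and remove the index of $o$. The remaining indices split into at most $Md+2$ intervals, on each of which the vectors $a_s-o$ lie in one narrow cone. One of these intervals, say $H$ with cone $\Gamma$, contains the indices of at least $2L'+2$ of the points $y_r$. Keep that many and relabel them $y_1,\dots,y_{2L'+2}$ in order, so that (9.5) still holds. Set $u_-=y_{L'+1}$ and $u_+=y_{L'+2}$.

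Take a unit vector $e\in\Gamma$ and put $h(x)=\langle e,x-o\rangle$. Then $\rho/2\le h\le\rho$ on $o+\Gamma$. By (9.5), each of the sets

$$
\{s\in H:h(a_s)\le\rho(u_-)/200\},\qquad\{s\in H:h(a_s)\ge100\rho(u_+)\}
$$

has at least $L'$ elements. By Lemma 9.2, each is a union of at most $d+1$ intervals. They therefore contain intervals $J$ and $I$, respectively, with $L$ elements. These have the required properties. ∎

### 9.3. Proof of Proposition 9.1

Suppose that $\mathcal P$ is admissible, and fix the objects of Lemma 9.4. For a vertex $v$, define its *score deficit*

$$
q_v(x)=\langle v,v-x\rangle.
$$

This affine function is non-negative on $\mathcal P$. Expanding inner products gives

$$
q_u(v)+q_v(u)=\|u-v\|^2,\tag{9.6}
$$

$$
q_v(x)=q_v(u)+q_u(x)+\langle u-v,x-u\rangle.\tag{9.7}
$$

**Step 1. An intermediate vertex forces a deficit.** Let $u,x\in o+\Gamma$ be vertices with $\rho(x)\ge4\rho(u)$. By (9.7), both $q_o(x)$ and $q_x(o)$ are at least $\langle u-o,x-u\rangle$. Since $\Gamma$ is narrow, this inner product is at least $\frac12\rho(u)\rho(x)-\rho(u)^2$. Hence

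$$
\min\{q_o(x),q_x(o)\}\ge\tfrac14\rho(u)\rho(x).\tag{9.8}
$$

Taking $u=u_+$ shows that $q_o(a_s)>0$ for all $s\in I$.

**Step 2. Choosing the apex.** Apply Lemma 9.3 to $I$ with $g=q_o$, and to $J$ with $g=1$. This gives pairs $\{i,i+1\}\subset I$ and $\{j,j+1\}\subset J$. Add $d/2-2$ further pairs of consecutive elements of $I$, keeping all pairs disjoint. By (9.1), their union is a facet $F\in\mathscr F$. Write $v=v_F$ and $\pi_r=\pi_r^F$.

Evaluating (9.2) at $o$ and rearranging, we get

$$
\Big(\sum_{r\in F}\pi_r(o)-1\Big)(v-o)=\sum_{r\in F}\pi_r(o)(a_r-o).
$$

The right-hand side lies in $\Gamma$, and the factor on the left is positive by (9.3). Thus $v\in o+\Gamma$.

**Step 3. The deficit of $v$ is nearly constant on one arc, after normalization.** By (9.7), every vertex $x$ satisfies

$$
q_v(x)=q_v(o)+q_o(x)-\langle v-o,x-o\rangle.
$$

By (9.6), $0\le q_v(o)\le\rho(v)^2$ and $0\le q_o(x)\le\rho(x)^2$.

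*First case: $\rho(v)\le4\rho(u_-)$.* Let $x=a_s$ with $s\in I$. Then $\rho(v)\le\rho(x)$, and

$$
|q_v(x)-q_o(x)|\le2\rho(v)\rho(x)\le\tfrac8{100}\rho(u_+)\rho(x)\le\tfrac12q_o(x).
$$

The last inequality follows from (9.8) for $u_+$ and $x$. In this case set $(H,k,g,c)=(I,i,q_o,1)$.

*Second case: $\rho(v)>4\rho(u_-)$.* Let $x=a_s$ with $s\in J$. Then $\rho(x)\le\rho(v)$, and

$$
|q_v(x)-q_v(o)|\le2\rho(x)\rho(v)\le\tfrac2{100}\rho(u_-)\rho(v)\le\tfrac12q_v(o).
$$

Here we used (9.8) for $u_-$ and $v$, which is allowed by Step 2. In this case set $(H,k,g,c)=(J,j,1,q_v(o))$.

In both cases $c>0$, the pair $\{k,k+1\}\subset F$ is the one given by Lemma 9.3 for $H$ and $g$, and

$$
\frac c2\,g(a_s)\le q_v(a_s)\le\frac{3c}2\,g(a_s)\qquad(s\in H).\tag{9.9}
$$

**Step 4. Contradiction.** Substituting (9.2) into the definition of $q_v$ gives

$$
q_v=\sum_{r\in F}q_v(a_r)\,\pi_r.
$$

Every term is non-negative on $\mathcal P$, and hence at most $q_v$ there. By the upper bound in (9.9), the affine function

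$$
p=\frac2{3c}\,q_v(a_k)\,\pi_k
$$

satisfies $0\le p(a_s)\le g(a_s)$ for all $s\in H$. But $\pi_k(a_k)=1$ and $\pi_k(a_{k+1})=0$. The lower bound in (9.9) therefore gives

$$
\frac{p(a_k)}{g(a_k)}-\frac{p(a_{k+1})}{g(a_{k+1})}\ge\frac13,
$$

which contradicts (9.4). ∎

### 9.4. Concluding the proof of Theorem 4.2

By Theorem 2.2, a limit polytope is admissible. Let $\mathcal G$ be one of its faces, possibly the whole polytope, and let $b$ be the orthogonal projection of the origin onto the affine hull of $\mathcal G$. For vertices $v,w$ of $\mathcal G$,

$$
\langle v-b,v-w\rangle=\langle v,v-w\rangle\ge0.
$$

So $\mathcal G-b$ is admissible and full-dimensional in its linear span. Proposition 9.1 shows that it cannot have the type of $\mathsf{Kl}(N,k)$.

For every $d\ge4$, taking pyramids $d-4$ times over $\mathsf{Kl}(N,4)$ gives a $d$-polytope with a forbidden face. Together with Theorem 4.1, this proves the last assertion. ∎

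*Proof of Corollary 4.3.* We use the correspondence between equilibria of polar polytopes (compare [DKL+18]). Put the center of mass at the origin. The polytope is then the set of $x$ such that $\langle w,x\rangle\le1$ for all vertices $w$ of its polar, which has the type of $\mathsf{Kl}(N,k)$.

The projection of the origin onto the facet hyperplane $\{\langle v,x\rangle=1\}$ is $v/\|v\|^2$. It lies in the facet exactly when $\langle v,w\rangle\le\|v\|^2$ for all $w$. By Proposition 9.1, this fails for some $v$. ∎

## 10. Proof of Theorem 5.1

Let $n=5m$, index the tokens by $\mathbb Z/n\mathbb Z$, and put $\theta=e^{2\pi\mathrm i/n}$. We look for a solution of the form

$$
x_j(t)=\big(e^t\xi_j(t),\,r(t)\theta^j\big),\qquad\xi_{j+m}=\xi_j\in\mathbb R^{d-2},\quad r(t)\in\mathbb C,\quad r(0)=1.
$$

For such a configuration, $\langle Qx_j,Kx_{j+m+\ell}\rangle=|r|^2\cos(2\pi\ell/n)$. Thus $P_{j,j+m+\ell}=p_\ell(|r|^2)$, where

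$$
p_\ell(s)=\frac{e^{s\cos(2\pi\ell/n)}}{\sum_ke^{s\cos(2\pi k/n)}}.
$$

Since $p_\ell=p_{-\ell}$, the function $\chi(s)=\sum_\ell p_\ell(s)\theta^\ell$ is real. It satisfies $\chi(0)=0$ and $\chi\le1$. It is strictly increasing, because $\chi'(s)$ is the variance of $\cos(2\pi\ell/n)$ under $p(s)$.

Our ansatz solves (1.1) exactly when

$$
\dot r=e^{2\pi\mathrm i/5}\chi(|r|^2)\,r,\qquad\dot\xi_j=\sum_{\ell\ne0}p_\ell(|r|^2)(\xi_{j+\ell}-\xi_j).\tag{10.1}
$$

Let $\alpha=\cos(2\pi/5)\in(0,1)$. The first equation gives $\frac{\mathrm d}{\mathrm dt}\log|r|=\alpha\chi(|r|^2)$, so

$$
e^{\alpha\chi(1)t}\le|r(t)|\le e^{\alpha t}\qquad(t\ge0).
$$

The upper bound shows that the last two coordinates of each $z_j(t)$ tend to $0$. The lower bound shows that $p_\ell(|r(t)|^2)$ is integrable on $[0,+\infty)$ for every $\ell\ne0$.

The second equation in (10.1) is therefore a linear system for $(\xi_1,\dots,\xi_m)$ with integrable coefficients. Its fundamental matrix converges as $t\to+\infty$, and the limit is invertible by Liouville's formula. We can thus choose $\xi_1(0),\dots,\xi_m(0)$ so that $\xi_1(t),\dots,\xi_m(t)$ converge to the vertices of $\mathcal P$. The limit polytope is then $\mathcal P\times\{0\}$. ∎

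# Part 3. Discussion and open questions

## 11. Outlook

### 11.1. Other forbidden polytopes

Our bound on $N_0(4)$ is effective but very large, and we do not know the smallest forbidden 4-polytope. Our full-dimensional examples are simplicial in even dimensions only. In odd dimensions, every facet of the cyclic polytope contains $a_1$ or $a_N$, so Step 2 of Section 9.3 no longer places the apex in a narrow cone. We have not determined whether $\mathsf{Kl}(N,d)$ is forbidden for odd $d\ge5$.

### 11.2. Stability without positive definiteness

Theorem 5.1 realizes the forbidden polytopes from highly symmetric inputs. It would be interesting to know whether some indefinite or non-symmetric $Q^\top K$ produces the type $\mathsf{Kl}(N,4)$ from an open set of initial sequences in $(\mathbb R^4)^n$.

### 11.3. The distribution of types

By Theorem 4.1, $n$ independent Gaussian tokens in $\mathbb R^3$ produce each triangulation of the sphere with at most $n$ vertices with positive probability. Our argument gives no estimate of these probabilities. Describing the typical triangulation remains open.

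## References

[AFZ24] A. Alcalde, G. Fantuzzi, E. Zuazua. Clustering in pure-attention hardmax transformers and its role in sentiment analysis. arXiv:2407.01602.

[AGR25] A. Alcalde, B. Geshkovski, D. Ruiz-Balet. Attention's forward pass and Frank–Wolfe. arXiv:2508.09628.

[CACP25] V. Castin, P. Ablin, J. A. Carrillo, G. Peyré. A unified perspective on the dynamics of deep Transformers. arXiv:2501.18322.

[CD00] R. Cordovil, P. Duchet. Cyclic polytopes and oriented matroids. *European J. Combin.* 21, 2000.

[CP17] H. Chen, A. Padrol. Scribability problems for polytopes. *European J. Combin.* 64, 2017. arXiv:1508.03537.

[DKL+18] G. Domokos, F. Kovács, Z. Lángi, K. Regős, P. T. Varga. Balancing polyhedra. arXiv:1810.05382.

[Dob17] M. G. Dobbins. Antiprismlessness, or: reducing combinatorial equivalence to projective equivalence in realizability problems for polytopes. *Discrete Comput. Geom.* 57, 2017. arXiv:1307.0071.

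[GLPR23] B. Geshkovski, C. Letrouit, Y. Polyanskiy, P. Rigollet. The emergence of clusters in self-attention dynamics. arXiv:2305.05465.

[GLPR25] B. Geshkovski, C. Letrouit, Y. Polyanskiy, P. Rigollet. A mathematical perspective on Transformers. *Bull. Amer. Math. Soc.* 62, 2025. arXiv:2312.10794.

[GRR24] B. Geshkovski, P. Rigollet, D. Ruiz-Balet. Measure-to-measure interpolation using Transformers. arXiv:2411.04551.

[Mos75] J. Moser. Finitely many mass points on the line under the influence of an exponential potential: an integrable system. In *Dynamical Systems, Theory and Applications*, Lecture Notes in Physics 38, Springer, 1975.

[PR05] C. H. Papadimitriou, D. Ratajczak. On a conjecture related to geometric routing. *Theoret. Comput. Sci.* 344, 2005.

[SABP22] M. E. Sander, P. Ablin, M. Blondel, G. Peyré. Sinkformers: Transformers with doubly stochastic attention. *AISTATS*, 2022.

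[Ste28] E. Steinitz. Über isoperimetrische Probleme bei konvexen Polyedern. *J. Reine Angew. Math.* 159, 1928.

[Stu87] B. Sturmfels. Cyclic polytopes and $d$-order curves. *Geom. Dedicata* 24, 1987.

[VSP+17] A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.

[Zie95] G. M. Ziegler. *Lectures on Polytopes*. Graduate Texts in Mathematics 152, Springer, 1995.
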